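# Learning any Hamiltonian model in near-optimal time via convex geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the total evolution time needed to learn $H=\sum_{a=1}^M\mu_aA_a$, for every choice of known terms $A_a$ and every norm in which the error is measured. The answer is a volume formula involving the sections of the joint numerical range of the terms and the projections of the error ball. Our upper and lower bounds differ by a factor $\mathcal O(\log^{9/2}M)$, independent of the system size and the accuracy. The upper bound uses one non-adaptive experiment with forward evolution only. The lower bound allows arbitrary adaptive control and assumes no noise. As consequences, every $M$-parameter model takes time $\widetilde\Theta(M/\epsilon)$ to learn in operator norm, and we obtain matching $\ell^p$ bounds for every set of Pauli or Majorana terms. We also give a Pauli model in which time reversal reduces the learning time by a polynomial factor.

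## 1 Introduction

The time needed to learn a Hamiltonian from its dynamics scales as $1/\epsilon$ in the accuracy. How it depends on the interactions is much less well understood.

For $M$ geometrically local Pauli terms, $\ell^1$ error $\epsilon$ costs $\widetilde\Theta(M/\epsilon)$ [1, 2]. For general $k$-body terms, Ma, Flammia, Preskill and Tong [1] obtained $\ell^p$ error $\epsilon$ in time $\widetilde{\mathcal O}(9^kM^{1/p+1/2}/\epsilon)$, for $1\le p\le2$. They asked whether the absence of geometric locality makes the problem harder. Shin and Tong [3] showed that it can, with an $\ell^2$ lower bound $\Omega_k(M^{1-1/(2k)}/\epsilon)$.

So the cost depends on which terms are present and on the error metric. We identify the quantity that governs it, for all terms and all norms. In particular, this answers for total evolution time a question of Chen, Li and Slote [4], who asked for instance-optimal bounds for general sets of Pauli terms and for fermionic Hamiltonians.

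**Main results.** A *model* is a list of linearly independent traceless Hermitian matrices $A_1,\dots,A_M$. Its joint numerical range is the convex body
$$Q=\{(\operatorname{tr}\rho A_1,\dots,\operatorname{tr}\rho A_M):\rho\text{ a density matrix}\}\subset\mathbb R^M.$$
Let $L$ be the unit ball of the error norm. For a subspace $E$ of dimension $r\ge1$, let $P_E$ be the orthogonal projection onto $E$, and let
$$s_E(Q)=\max_z\operatorname{vol}_r\big(Q\cap(z+E)\big)$$
be the volume of the largest section of $Q$ parallel to $E$. Define
$$V(Q,L)=\sup_{E}\big[s_E(Q)\operatorname{vol}_r(P_EL)\big]^{-1/r}.\tag{1}$$

**Theorem** (Informal version of Theorems 2 and 3). *For every model and every norm, the least total evolution time $T_*(\epsilon)$ that gives error $\epsilon$ with probability $2/3$ satisfies*
$$c\,\frac{V(Q,L)}{\epsilon}\le T_*(\epsilon)\le C\,\frac{V(Q,L)}{\epsilon}\log^{9/2}M,$$
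*with universal constants $c,C>0$.*

The statement is not asymptotic. The lower bound needs only that the target error be smaller than the prior uncertainty by a universal constant factor.

The operator norm controls the worst-case error in predicting the dynamics [1, Section 7]. For this norm the dependence on the model disappears.

**Theorem** (Informal version of Theorem 4). *For every $M$-parameter model, achieving $\|\widehat H-H\|\le\epsilon$ takes time $\Omega(M/\epsilon)$ and can be done in time $\mathcal O(M\log^{9/2}M/\epsilon)$.*

These results concern evolution time only. Our protocol uses ancillas and entangling controls, which we do not claim to be computationally efficient. Unlike the protocol of [1], it does not exploit sparsity within the list of terms.

**Techniques.** We reshape $H$ into a commuting Hamiltonian whose energies are $\langle x,\mu\rangle$, with $x$ ranging over a fine grid in $Q$. Conversely, the Paley–Wiener theorem shows that in time $T$ no protocol has access to frequencies outside $TQ$. Learning is therefore equivalent to an uncertainty principle for the pair $(Q,L)$. Our main technical result, Theorem 1, shows that up to logarithms the only obstruction in this uncertainty principle is small phase-space volume in some subspace. It does not assume that $Q$ is symmetric, which is essential without time reversal.

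**Prior work.** Heisenberg-limited protocols are known for local and sparse Hamiltonians [1–3, 5, 6], and near-optimal bounds for unrestricted Hamiltonians appear in [7]. Kura and Ueda [8] gave protocols and Cramér–Rao bounds for linear models with Euclidean error. Exact minimax constants are known for one parameter [9] and for particular multiparameter models [10].

The closest general result is that of Abbasgholinejad et al. [11]. They find the Cramér–Rao limit for a single function of the coefficients of an arbitrary model, and leave simultaneous estimation of several functions open. Their quantity is $1/s_E(Q)$ for a line $E$. We know of no earlier matching bounds for learning general models.

Several ingredients are borrowed:

- The Fourier readout is that of Jordan's gradient algorithm [12].
- The band-limited prior in our lower bound comes from the one-parameter argument of Górecki et al. [9].
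- Lemma 7 is a fiberwise form of the Donoho–Stark inequality [13].
- Dadush et al. [14] used duality and Pisier's inequality to match a factorization bound with a volume bound in discrepancy theory. Theorem 1 follows that strategy.

The case of Theorem 1 needed for the operator norm is an $MM^*$ estimate for non-symmetric bodies. That estimate is due to Bizeul and Klartag, who obtain better logarithms [15].

**Applications.** For a set $S$ of Pauli strings, let
$$e(S)=\mathbb E\Big\|\sum_{P\in S}g_PP\Big\|$$
be the extremal energy of the spin glass with independent standard Gaussian couplings on $S$. Table 1 collects the consequences of our formula. With time reversal, the spin-glass energies determine the learning time. Without it, the time can be polynomially larger: Corollary 7 gives a model that costs $\widetilde{\mathcal O}(n^{1/2}/\epsilon)$ with reversal and $\Omega(n^{3/4}/\epsilon)$ without. The role of time reversal in property testing is studied in [16].

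| Model | Error | $\epsilon T_*$, up to $\operatorname{polylog}M$ |
|---|---|---|
| Any | Any norm | $V(Q,L)$ |
| Any | Operator norm | $M$ |
| Any Pauli set $S$ | $\ell^\infty$ | $\mathbb E\max\{\langle g,\nu\rangle:\sum_{P\in S}\nu_PP\preceq I\}$ |
| Any Pauli set $S$, with time reversal | $\ell^p$ | $\max_{S'\subseteq S}\lvert S'\rvert^{1+1/p}/e(S')$ |
| All $k$-body terms on $n$ qubits, any $k\le n$ | $\ell^p$, $p\le2$ | $M^{1/p+1/2}/\sqrt n$ |
| All even Majorana terms of degree $\le k$ on $n\ge k$ modes | $\ell^p$, $p\le2$ | $M^{1/p+1/2}/\sqrt n$ |

*Table 1. Each entry is both an upper and a lower bound.*

## 2 Overview

**The Hamiltonian learning protocol.** An experiment in [1] superposes two eigenstates of a reshaped Hamiltonian and measures one linear function of $\mu$. We superpose many eigenstates, with amplitudes given by a wave function $\varphi$ supported on $TQ$. After time $T$, a Fourier measurement returns $\mu$ with error distributed as $|\widehat\varphi|^2$.

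We take $\varphi$ to be the best Gaussian that fits in $TQ$. The derivative of its error singles out a subspace $E$ in which widening the Gaussian would help most. If the error is large, then $P_EL$ has small volume, so by (1) some section of $Q$ parallel to $E$ has large volume. That section contains a wide Gaussian. Moving toward this Gaussian would reduce the error, contradicting optimality.

**Lower bounds.** Every amplitude produced by an adaptive protocol is an entire function of $\mu$. Its growth in an imaginary direction $\nu$ is controlled by $\lambda_{\max}(\sum_a\nu_aA_a)$, the support function of $Q$. From a successful protocol we can therefore extract a wave function on $\mathcal O(T)Q$ whose Fourier transform concentrates on $\epsilon L$. Applying Cauchy–Schwarz on each section parallel to $E$ then gives (1).

## 3 Notations

We write $H(\mu)=\sum_a\mu_aA_a$. The letters $c,C$ denote positive universal constants, $\log m$ stands for $\ln(2m)$, and tildes hide fixed powers of $\log M$ only. The vector $g$ is standard Gaussian, and $a\circ g$ is the entrywise product.

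A convex body is a compact convex set with nonempty interior. It is *symmetric* if $K=-K$. Its support function is $h_K(\nu)=\max_{x\in K}\langle x,\nu\rangle$. If $0$ is an interior point, its gauge is $\|x\|_K=\min\{t\ge0:x\in tK\}$ and its polar is $K^\circ=\{h_K\le1\}$.

We have $h_Q(\nu)=\lambda_{\max}(H(\nu))>0$ for $\nu\ne0$, so $Q$ is a convex body. Let $Q_0$ be its translate with barycenter at the origin.

The Fourier transform is $\widehat\varphi(y)=(2\pi)^{-M/2}\int\varphi(x)e^{-i\langle x,y\rangle}dx$. Set
$$\Lambda(K,L)=\sup\Big\{\int_L|\widehat\varphi|^2:\ \|\varphi\|_2=1,\ \operatorname{supp}\varphi\subseteq K\Big\},\qquad\tau_q=\inf\{t>0:\Lambda(tQ,L)>q\}.$$
Translating $K$ does not change $\Lambda$. Also $\Lambda(tK,L)=\Lambda(K,tL)$, which is nondecreasing in $t$ and tends to $1$.

## 4 Background

### 4.1 Model of quantum experiments

We are promised that $\mu\in\Omega$, where $\Omega$ is a symmetric convex body. A *protocol* alternates two kinds of steps:

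- known quantum instruments with countably many outcomes, acting on the system and on finite-dimensional ancillas;
- evolutions $e^{-iH(\mu)t}$ with $t\ge0$, possibly controlled by an ancilla.

Every choice may depend on earlier outcomes, and quantum memory may be kept throughout. The protocol has total evolution time $T$ if the times sum to at most $T$ on every branch. Let $T_*(\epsilon)$ be the infimum of $T$ over protocols whose output satisfies $\|\widehat\mu-\mu\|_L\le\epsilon$ with probability at least $2/3$ for every $\mu\in\Omega$.

Access *with time reversal* means access to the model $A_a\oplus(-A_a)$. Its body is $Q^\pm=\operatorname{conv}(Q\cup-Q)$, with $h_{Q^\pm}(\nu)=\|H(\nu)\|$. All our general theorems apply to it.

We use the usual *majority rule* to boost confidence. Given several estimates, output one that lies within $2\epsilon$ of more than half of them. If more than half are within $\epsilon$ of $\mu$, such an estimate exists and is within $3\epsilon$ of $\mu$.

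### 4.2 Tools from analysis and convex geometry

We use the following published facts. For those without a separate citation, see [19].

**(F1) Paley–Wiener–Schwartz** [17, Theorem 7.3.1]. Let $K$ be a convex body. Suppose $f$ is entire on $\mathbb C^M$, square integrable on $\mathbb R^M$, and $|f(\mu+i\nu)|e^{-h_K(\nu)}$ is bounded. Then $f=\widehat\varphi$ for some $\varphi\in L^2$ supported in $K$.

**(F2) Pisier's inequality** [18, Chapter 2]. For any norm on $\mathbb R^m$ and any measurable $f:\mathbb R^m\to\mathbb R^m$ with $\|f\|\le1$ almost everywhere, the matrix $U=\mathbb E[f(g)g^\top]$ satisfies $\mathbb E\|Ug\|\le C\log m$.

**(F3) Urysohn.** A convex body $K\subset\mathbb R^r$ satisfies $\operatorname{vol}(K)^{1/r}\le C\,\mathbb Eh_K(g)/r$.

**(F4) Santaló and Bourgain–Milman.** A symmetric convex body $K\subset\mathbb R^r$ satisfies $(c/r)^r\le\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le(C/r)^r$.

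**(F5) Rudelson** [20]. For a convex body $K\subset\mathbb R^M$ and an $r$-dimensional subspace $E$, $\operatorname{vol}_r((K-K)\cap E)\le(CM/r)^rs_E(K)$.

**(F6) Minkowski–Radon.** A convex body $K\subset\mathbb R^M$ with barycenter $0$ satisfies $-K\subseteq MK$.

**(F7) Gaussian concentration.** A seminorm with $\mathbb E\|g\|\le1$ satisfies $\Pr[\|g\|>1+u]\le e^{-u^2/\pi}$ for $u\ge0$.

We also use two elementary observations.

*Gaussian comparison.* The mean of a convex function of a centered Gaussian vector cannot decrease when the covariance increases. This follows from Jensen's inequality.

*Harmonic pigeonhole.* If $b_1\ge\dots\ge b_M\ge0$, then some $r$ satisfies
$$rb_r\ge\frac{c}{\log M}\sum_ib_i.\tag{2}$$
This holds because $\sum_{r\le M}1/r\le C\log M$.

## 5 The Hamiltonian learning protocol

### 5.1 The experimental setup

**Lemma 1.** *If $\Lambda(TQ,\epsilon L)>q$, then for any $\Omega$ there is a single non-adaptive experiment of duration $T$ that achieves $\|\widehat\mu-\mu\|_L\le\epsilon$ with probability greater than $q$ for every $\mu\in\Omega$. It uses only uncontrolled forward evolution, interrupted periodically by one fixed reflection.*

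*Proof.* By density, there is a smooth unit vector $\varphi\in L^2$, compactly supported in the interior of $TQ$, with $\int_{\epsilon L}|\widehat\varphi|^2>q$.

*Reshaping.* Fix $h>0$. For each $x\in h\mathbb Z^M\cap TQ$, choose a state $\rho_x$ with $\operatorname{tr}\rho_xA_a=x_a/T$ for all $a$, and a purification $|\xi_x\rangle$. Attach a label register and put
$$|\bar x\rangle=|\xi_x\rangle|x\rangle,\qquad\Pi=\sum_x|\bar x\rangle\langle\bar x|,\qquad R=2\Pi-I.$$
The Hamiltonian $H=H(\mu)$ does not act on the label, so
$$\Pi H\Pi=\frac1T\sum_x\langle x,\mu\rangle\,|\bar x\rangle\langle\bar x|.$$
Apply $R$ after each of $2m$ intervals of length $T/(2m)$. By the first-order Trotter bound, the resulting unitary is within $T^2\|H\|^2/(4m)$ of $e^{-iTH_{\rm eff}}$, where
$$H_{\rm eff}=\tfrac12(H+RHR)=\Pi H\Pi+(I-\Pi)H(I-\Pi).$$
Start in the normalized state $\sum_xc_x|\bar x\rangle$ with $c_x\propto\varphi(x)$. As $m\to\infty$, the final state tends to $\sum_xc_xe^{-i\langle x,\mu\rangle}|\bar x\rangle$, uniformly on $\Omega$.

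*Readout.* For an even integer $J$, let $y$ range over $\frac{2\pi}{hJ}\{-J/2,\dots,J/2-1\}^M$, and put $|e_y\rangle=\sum_xe^{-i\langle x,y\rangle}|\bar x\rangle$. If $hJ$ exceeds the diameter of $TQ$, the operators $J^{-M}|e_y\rangle\langle e_y|$ sum to $\Pi$. Complete them to a POVM with $I-\Pi$, and output $\widehat\mu=y$.

Take $h$ small enough that $\Omega+\epsilon L\subset(-\pi/h,\pi/h)^M$. As $m,J\to\infty$, the success probability converges, uniformly on $\Omega$, to
$$\int_{\epsilon L}\Big(\frac h{2\pi}\Big)^M\Big|\sum_xc_xe^{-i\langle x,u\rangle}\Big|^2du.$$
As $h\to0$, convergence of Riemann sums shows that the integrand tends to $|\widehat\varphi(u)|^2$ uniformly on $\epsilon L$. Hence suitable finite $h,m,J$ give success probability greater than $q$. ∎

### 5.2 Gaussian probes

For a real $M\times M$ matrix $B$, define
$$N(B)=\min_z\mathbb E\|z+Bg\|_{Q_0},\qquad F(B)=\mathbb E\|B^{-\top}g\|_L,\qquad W(Q,L)=\inf_{\det B\ne0}N(B)F(B).$$
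Here $N(B)$ measures the time needed to accommodate a Gaussian probe of covariance $BB^\top$, and $F(B)$ measures its error.

The function $N$ is convex and positively homogeneous, since $(z,B)\mapsto\mathbb E\|z+Bg\|_{Q_0}$ is. Both $N$ and $F$ depend only on $BB^\top$, so we may take $B$ positive definite.

**Lemma 2.** $\tau_{0.9}\le8000\,W(Q,L)$.

*Proof.* Take an invertible $B$ with $N(B)=1$, attained at $z$. Let $\varphi_0(x)\propto\exp(-\|B^{-1}(x-z)\|_2^2/4)$ be normalized in $L^2$. Then $|\varphi_0|^2$ is the density of $z+Bg$, and $|\widehat\varphi_0|^2$ is the density of $B^{-\top}g/2$.

By Markov's inequality, the first density has mass at most $1/400$ outside $400Q_0$. The second has mass at most $1/40$ outside $20F(B)L$. Restricting $\varphi_0$ to $400Q_0$ and normalizing moves the state by at most $1/20$ in trace distance. Therefore
$$\Lambda(400Q,\,20F(B)L)\ge1-\tfrac1{40}-\tfrac1{20}>0.9.$$
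Take the infimum over $B$. ∎

### 5.3 Choosing the probe

We need two geometric lemmas, proved in Appendix A.

**Lemma 3.** *Let $K\subset\mathbb R^m$ be a symmetric convex body, and let $v=\mathbb E[(\nabla\|g\|_K)\,g^\top]$. Then $v$ is symmetric and positive semidefinite, and $\operatorname{tr}v=\mathbb E\|g\|_K$. If $v_1\ge\dots\ge v_m$ are its eigenvalues and $E$ is spanned by the first $r$ eigenvectors, then*
$$rv_r\operatorname{vol}_r(P_EK)^{1/r}\le C\log m.$$

**Lemma 4.** *For every $r$-dimensional subspace $E\subseteq\mathbb R^M$ there is a positive semidefinite matrix $B$ with range $E$ such that*
$$N(B)\le1,\qquad\operatorname{tr}B\ge\frac{c\,r\,s_E(Q)^{1/r}}{\log^{3/2}M}.$$

**Theorem 1** (Gaussian probes attain the volume bound). *For every convex body $Q$ and every symmetric convex body $L$ in $\mathbb R^M$,*
$$W(Q,L)\le C\,V(Q,L)\log^{9/2}M.$$

*Proof.* **Step 1: coordinates.** The set $\{N\le1\}$ is compact, and $F(B)\to\infty$ as $B$ approaches a singular matrix. So $W$ is attained at some $B_0$ with $N(B_0)=1$.

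Both $W$ and $V$ are unchanged by $(Q,L)\mapsto(XQ,X^{-\top}L)$ for invertible $X$. For $W$ this is immediate. For $V$, let $X_E:E\to XE$ be the restriction of $X$. It multiplies $s_E$ by its Jacobian. On the other hand $P_{XE}X^{-\top}L=(X_E^*)^{-1}P_EL$, so the projection volume is divided by the same Jacobian.

Taking $X=B_0^{-1}$, we may assume that $N(I)=1$ and $W=F(I)=\mathbb E\|g\|_L$.

**Step 2: optimality.** Let $v$ be the matrix of Lemma 3 for $K=L$, so that $\operatorname{tr}v=W$. Let $B$ be symmetric with $N(B)\le1$, and put $B_t=(1-t)I+tB$. By convexity $N(B_t)\le1$, so $F(B_t)\ge F(I)$ for small $t\ge0$.

We have $B_t^{-\top}=I-t(B-I)+\mathcal O(t^2)$. A norm is Lipschitz and differentiable almost everywhere, so dominated convergence gives
$$0\le\frac{d}{dt}F(B_t)\Big|_{t=0}=-\operatorname{tr}\big(v(B-I)\big).$$
Thus
$$\operatorname{tr}(vB)\le W\quad\text{for every symmetric }B\text{ with }N(B)\le1.\tag{3}$$

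**Step 3: a large section.** By (2), choose $r$ with $rv_r\ge cW/\log M$. Let $E$ be spanned by the first $r$ eigenvectors of $v$. The definition of $V$ and Lemma 3 give
$$s_E(Q)^{1/r}\ge\frac1{V\operatorname{vol}_r(P_EL)^{1/r}}\ge\frac{c\,rv_r}{V\log M}.$$

**Step 4: a competing probe.** Let $B$ be the matrix of Lemma 4 for this $E$. It is positive semidefinite with range $E$, and $v\succeq v_rI$ on $E$. By (3),
$$W\ge\operatorname{tr}(vB)\ge v_r\operatorname{tr}B\ge\frac{c\,(rv_r)^2}{V\log^{5/2}M}\ge\frac{c\,W^2}{V\log^{9/2}M}.$$
Dividing by $W$ proves the theorem. ∎

**Theorem 2** (Learning an arbitrary model). *For every model, norm, promise $\Omega$ and $\epsilon>0$,*
$$T_*(\epsilon)\le\frac{\tau_{0.9}}\epsilon\le\frac{8000\,W(Q,L)}\epsilon\le\frac{C\,V(Q,L)\log^{9/2}M}\epsilon.$$
*One non-adaptive experiment suffices. Failure probability $\delta$ costs a further factor $\mathcal O(\log(1/\delta))$.*

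*Proof.* Combine Lemma 1, Lemma 2 and Theorem 1. For the last claim, repeat at accuracy $\epsilon/3$ and apply the majority rule. ∎

The protocol tolerates the state preparation and measurement errors considered in [1]. These are two channels, here acting on all registers, whose diamond distances from the identity sum to at most $1/(3\sqrt2)$. They leave the success probability above $0.9-1/(6\sqrt2)>2/3$.

## 6 Lower bounds

### 6.1 From a protocol to a wave function

**Lemma 5.** *Suppose a protocol with total evolution time $T$ achieves error $\epsilon$ with probability at least $q$ throughout $\Omega$. Then for every $T_0>0$,*
$$\Lambda\big((T+T_0)Q,\epsilon L\big)\ge q\,\Lambda(T_0Q,\Omega).$$

*Proof.* Refine each instrument into individual Kraus operators, and measure all remaining registers in a basis at the end. This gives countably many complete records $j$. Each has an estimate $y_j$ and an amplitude
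$$a_j(\mu)=\langle f|K_m\,e^{-it_mH(\mu)\otimes\Pi_m}\cdots K_1\,e^{-it_1H(\mu)\otimes\Pi_1}K_0|0\rangle.$$
The unit vector $f$, the contractions $K_i$, the control projectors $\Pi_i$ and the times $t_i$ depend on $j$ but not on $\mu$. We have $\sum_it_i\le T$, and $\sum_j|a_j(\mu)|^2\le1$ for every real $\mu$.

Each $a_j$ is entire. Any matrix $X$ satisfies $\|e^X\|\le\exp\lambda_{\max}\big((X+X^\dagger)/2\big)$. For $X=-itH(\mu+i\nu)\otimes\Pi_i$, the Hermitian part is $tH(\nu)\otimes\Pi_i$, whose largest eigenvalue is at most $th_Q(\nu)$. Hence
$$|a_j(\mu+i\nu)|\le e^{Th_Q(\nu)}.$$

Let $w$ be the Fourier transform of a unit vector supported in $T_0Q$. It is entire, and $|w(\mu+i\nu)|e^{-T_0h_Q(\nu)}$ is bounded. By (F1), $wa_j$ is the Fourier transform of a function supported in $(T+T_0)Q$. The same holds for any translate of $wa_j$, so
$$\int_{y_j+\epsilon L}|wa_j|^2\le\Lambda\big((T+T_0)Q,\epsilon L\big)\int_{\mathbb R^M}|wa_j|^2.$$
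Sum over $j$. The integrals on the right sum to at most $1$. The left side sums to
$$\int|w(\mu)|^2\,{\Pr}_\mu[\text{success}]\,d\mu\ge q\int_\Omega|w|^2.$$
Take the supremum over $w$. ∎

**Lemma 6.** *There is a universal constant $C_1$ with $\tau_{0.9}\le C_1\tau_{0.55}$.*

*Proof.* Fix $t>\tau_{0.55}$, and choose $\Omega'$ so large that $\Lambda(tQ,\Omega')>0.99$. By Lemma 1, an experiment of duration $t$ has error at most $1$ with probability greater than $0.55$ on $\Omega'$. A universal number $m$ of repetitions, followed by the majority rule, gives error at most $3$ with probability at least $0.95$. Lemma 5 with $T_0=t$ yields $\Lambda((m+1)tQ,3L)>0.9$. Thus $\tau_{0.9}\le3(m+1)t$. ∎

### 6.2 The volume bound on the total evolution time

**Lemma 7.** $\tau_{0.55}\ge3V(Q,L)$.

*Proof.* Let $\varphi$ be a unit vector supported in $tQ$, and let $\dim E=r$. Since $L\subseteq P_EL+E^\perp$, Plancherel's theorem in the $E^\perp$ variables gives
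$$\int_L|\widehat\varphi|^2\le(2\pi)^{-r}\int_{P_EL}dy\int_{E^\perp}dz\,\Big|\int_E\varphi(z+u)e^{-i\langle u,y\rangle}du\Big|^2.$$
For each $z$, the inner integrand is supported on a set of volume at most $t^rs_E(Q)$. Cauchy–Schwarz therefore gives
$$\Lambda(tQ,L)\le(t/2\pi)^r\,s_E(Q)\operatorname{vol}_r(P_EL).$$
If the left side exceeds $0.55$, then $t\ge2\pi(0.55)\,[s_E(Q)\operatorname{vol}_r(P_EL)]^{-1/r}$. Take the supremum over $E$. ∎

**Theorem 3.** *There are universal constants $c_0,c>0$ such that, whenever $\epsilon L\subseteq c_0\Omega$,*
$$T_*(\epsilon)\ge\frac{c\,\tau_{0.9}}\epsilon\ge\frac{c\,V(Q,L)}\epsilon.$$

*Proof.* Put $c_0=1/(4C_1)$ and $T_0=2c_0\tau_{0.9}/\epsilon$. Then $\Lambda(T_0Q,\Omega)\ge\Lambda(2\tau_{0.9}Q,L)>0.9$.

For a successful protocol of duration $T$, Lemma 5 gives $\Lambda(\epsilon(T+T_0)Q,L)>0.6$. By Lemma 6,
$$\epsilon T\ge\tau_{0.55}-2c_0\tau_{0.9}\ge\frac{\tau_{0.9}}{2C_1}.$$
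Lemma 7 gives the second inequality. ∎

Theorems 2 and 3 show that $T_*(\epsilon)=\Theta(\tau_{0.9}/\epsilon)$. So the experiment of Lemma 1 is optimal up to a universal constant, and the learning time depends on the model only through $Q$, up to that constant. They also show that $V$, $W$ and $\epsilon T_*$ agree up to a factor $C\log^{9/2}M$.

## 7 Evaluation for specific error metrics

### 7.1 The operator norm

**Theorem 4.** *For every model, the ball $L=\{\mu:\|H(\mu)\|\le1\}$ satisfies $cM\le V(Q,L)\le CM$. Hence, if $\epsilon L\subseteq c_0\Omega$,*
$$\frac{cM}\epsilon\le T_*(\epsilon)\le\frac{CM\log^{9/2}M}\epsilon.$$

*Proof.* Since $h_Q\le\|\cdot\|_L$, we have $Q\subseteq L^\circ$. Taking $E=\mathbb R^M$ in (1) and using (F4) gives $V\ge cM$.

For the other direction, let $D=Q-Q$. As $H(\nu)$ is traceless,
$$h_D(\nu)=\lambda_{\max}(H(\nu))-\lambda_{\min}(H(\nu))\ge\|H(\nu)\|.$$
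So $D^\circ\subseteq L$. Within any $r$-dimensional subspace $E$, the body $P_ED^\circ$ is the polar of $D\cap E$. By (F5) and (F4),
$$s_E(Q)\operatorname{vol}_r(P_EL)\ge\Big(\frac r{CM}\Big)^r\operatorname{vol}_r(D\cap E)\operatorname{vol}_r(P_ED^\circ)\ge\Big(\frac cM\Big)^r.$$
Thus $V\le CM$. ∎

### 7.2 The $\ell^p$ norms for Pauli models

For the rest of this section, the model is a set $S$ of $M$ distinct non-identity Pauli strings, $\Omega=[-1,1]^M$ and $\epsilon\le c_0$. Majorana monomials are included through the Jordan–Wigner transformation.

Conjugation by a Pauli string acts on $\mathbb R^S$ as a diagonal sign matrix. These sign matrices preserve $Q$ and the norm $\|H(\cdot)\|$. They average to zero, so $Q_0=Q$. For any two distinct strings, some Pauli string commutes with exactly one of them. Hence a matrix that commutes with all the sign matrices is diagonal.

For $1\le p\le\infty$, define
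$$\omega_p(Q)=\inf_{a\in(0,\infty)^S}\|1/a\|_p\,\mathbb E\|a\circ g\|_Q,\qquad\kappa_p(S)=\max_{\emptyset\ne S'\subseteq S}\frac{|S'|^{1+1/p}}{e(S')}.$$
The gauge $\|x\|_Q=\max\{\langle x,\nu\rangle:H(\nu)\preceq I\}$ is the value of a semidefinite program. Gaussian comparison gives $\omega_\infty(Q)=\mathbb E\|g\|_Q$.

**Theorem 5.** *For every Pauli model and $\ell^p$ error, $1\le p\le\infty$:*

1. *With forward evolution, $T_*(\epsilon)=\widetilde\Theta(\omega_p(Q)/\epsilon)$.*
2. *With time reversal, $T_*(\epsilon)=\widetilde\Theta(\kappa_p(S)/\epsilon)$. The bound $T_*(\epsilon)\ge c\,\kappa_p(S)/\epsilon$ holds with or without reversal.*
3. *Suppose a group of Clifford unitaries permutes $S$ up to signs, with orbits $O_1,\dots,O_J$. Then, with forward evolution,*
$$T_*(\epsilon)=\widetilde{\mathcal O}\Big(\frac M\epsilon\sum_{j=1}^J\frac{|O_j|^{1/p}}{e(O_j)}\Big).$$

*Proof.* Let $G$ be a group of signed permutation matrices induced by Clifford symmetries of $S$. Assume that $G$ contains the Pauli sign matrices; adjoining them does not change the orbits.

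For a matrix $X$, let $\overline X$ be the average of $\sigma X\sigma^\top$ over $\sigma\in G$. It is diagonal, and its entries on an orbit equal the mean of $X_{PP}$ over that orbit. Convexity and invariance give
$$\mathbb E\|\overline Bg\|_Q\le N(B),\qquad\mathbb E\|H(\overline Xg)\|\le\mathbb E\|H(Xg)\|.\tag{4}$$
In the first inequality, the center $z$ averages to zero.

*Part 1.* Restricting to diagonal $B$, and using $\mathbb E\|g\|_\infty\le C\sqrt{\log M}$, gives $W\le C\omega_p\sqrt{\log M}$.

Conversely, let $B\succ0$ and $a_P=B_{PP}$. By (4) for the group of sign matrices, $N(B)\ge\mathbb E\|a\circ g\|_Q$. The standard deviation of $(B^{-1}g)_P$ is at least $(B^{-1})_{PP}\ge1/a_P$, so Jensen's inequality gives $F(B)\ge\sqrt{2/\pi}\,\|1/a\|_p$. Thus $W\ge c\,\omega_p$, and Theorems 2 and 3 apply.

*Part 2, lower bound.* Take $E=\mathbb R^{S'}$ and $r=|S'|$. By (F3),
$$s_E(Q)\le s_E(Q^\pm)\le\operatorname{vol}_r(P_EQ^\pm)\le\big(Ce(S')/r\big)^r.$$
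The $\ell^p$ ball in $\mathbb R^r$ has volume at most $(Cr^{-1/p})^r$. So $V\ge c\,\kappa_p$ for both bodies.

*Part 2, upper bound.* The model with reversal is the Pauli model $\{Z\otimes P\}$. By part 1, it suffices to show $\omega:=\omega_p(Q^\pm)\le C\kappa_p\log^3M$. We may assume $p<\infty$, since replacing $\infty$ by $1+\ln M$ changes both sides by bounded factors.

The infimum defining $\omega$ is attained at some $a$ with $\sum_Pa_P^{-p}=1$. Let $f(g)$ be the gradient of $\|\cdot\|_{Q^\pm}$ at $a\circ g$. It has dual norm one, that is, $\|H(f(g))\|=1$ almost everywhere. The matrix $\mathbb E[f(g)g^\top]$ commutes with the sign matrices, so it equals $\operatorname{diag}(u)$ for some $u$. By (F2),
$$\mathbb E\|H(u\circ g)\|\le C\log M.$$

Now $u_P$ is the derivative of $\mathbb E\|a\circ g\|_{Q^\pm}$ with respect to $a_P$. Stationarity therefore gives $u_P=\omega\,a_P^{-p-1}$. By (2), there is a set $S'$ of some size $r$ on which $a_P^{-p}\ge c/(r\log M)$. Gaussian comparison gives
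$$\omega\Big(\frac c{r\log M}\Big)^{1+1/p}e(S')\le C\log M,$$
as required.

*Part 3.* By Theorems 1 and 4, there is $B\succ0$ with $N(B)=1$ and $\mathbb E\|H(B^{-1}g)\|=\widetilde{\mathcal O}(M)$. Let $b_j$ be the entry of $\overline{B^{-1}}$ on $O_j$. By (4) and Gaussian comparison, $b_j\,e(O_j)=\widetilde{\mathcal O}(M)$.

Let $a$ be the diagonal of $\overline B$. Since $(B^{-1})_{PP}\ge1/B_{PP}$ and $t\mapsto1/t$ is convex, $1/a_P\le b_j$ on $O_j$. Also $\mathbb E\|a\circ g\|_Q\le1$ by (4). Hence $\omega_p(Q)\le\sum_j|O_j|^{1/p}b_j$, and part 1 applies. ∎

### 7.3 All-to-all qubit and fermionic interactions

The next lemma is a variant of an estimate of Anschuetz, Chen, Kiani and King [21]. A proof is in Appendix B.

**Lemma 8.** *If each string in a set $O$ of Pauli strings anticommutes with exactly $\Delta\ge1$ others, then $e(O)\ge|O|/(4\sqrt\Delta)$.*

**Corollary 6.** *Let $1\le k\le n$. Let $S$ consist of all Pauli strings of weight $1,\dots,k$ on $n$ qubits. Alternatively, for even $k$, let $S$ consist of all Hermitian Majorana monomials of degree $2,4,\dots,k$ on $n$ fermionic modes. For $\ell^p$ error with $1\le p\le2$,*
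$$T_*(\epsilon)=\widetilde\Theta\Big(\frac{M^{1/p+1/2}}{\sqrt n\,\epsilon}\Big),$$
*uniformly in $k$, with or without time reversal.*

*Proof.* The standard bound for matrix Gaussian series gives $e(S)\le\sqrt{2M\ln(2^{n+1})}$. Part 2 of Theorem 5 then gives the lower bound.

The terms of a given weight or degree $j$ form an orbit $O_j$. For qubits, use permutations and single-qubit Cliffords. For fermions, use the Cliffords that exchange two Majorana operators up to sign.

The anticommutation graph of $O_j$ is therefore regular, and it has at least one edge. Anticommuting terms must overlap, so its degree is at most $j^2|O_j|/n$. Lemma 8 gives $e(O_j)\ge\sqrt{n|O_j|}/(4j)$.

Since $p\le2$, the sum in part 3 of Theorem 5 is at most $4k^2M^{1/p-1/2}/\sqrt n$. Finally $M\ge2^k$, so the factor $k^2$ is logarithmic in $M$. ∎

For fixed $k$ and $p=2$, this matches the lower bound of [3]. For quartic fermionic Hamiltonians, which include the SYK model, it gives $\widetilde\Theta(n^{7/2}/\epsilon)$ for $\ell^2$ error.

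### 7.4 Time reversal

**Corollary 7.** *Let $m=\lceil\sqrt n\rceil$, and let $\Gamma_1,\dots,\Gamma_m$ be pairwise anticommuting Pauli strings on a separate register. Let $S=S_1\cup S_2$, where*
$$S_1=\{\Gamma_\alpha\otimes Z_i:\alpha\le m,\ i\le n\},\qquad S_2=\{I\otimes Z_iZ_j:i<j\le n\}.$$
*Learning every coefficient to within $\epsilon$ takes time $\Omega(n^{3/4}/\epsilon)$ with forward evolution, and $\widetilde{\mathcal O}(n^{1/2}/\epsilon)$ with time reversal.*

*Proof.* Take $E=\mathbb R^{S_1}$, of dimension $r=mn$. A section of $Q$ parallel to $E$ fixes the matrix $\Sigma_{ij}=\langle Z_iZ_j\rangle$. This matrix is positive semidefinite with unit diagonal, so $\det\Sigma\le1$.

Let $X_{\alpha i}=\langle\Gamma_\alpha\otimes Z_i\rangle$. For any real $m\times n$ matrix $Y$, anticommutation gives
$$\langle Y,X\rangle^2\le\Big\langle\Big(\sum_{\alpha,i}Y_{\alpha i}\,\Gamma_\alpha\otimes Z_i\Big)^2\Big\rangle=\operatorname{tr}(Y\Sigma Y^\top).$$
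So the section lies in the image of the Euclidean unit ball under right multiplication by $\Sigma^{1/2}$. Its volume is at most $(\det\Sigma)^{m/2}(C/\sqrt r)^r$. Since $\operatorname{vol}_r(P_EL)=2^r$, we get $V\ge c\sqrt{mn}\ge cn^{3/4}$. Theorem 3 gives the forward lower bound.

For the upper bound, it suffices by Theorem 5 to show $e(S')\ge c|S'|/\sqrt n$ for every $S'\subseteq S$. By Gaussian comparison, $e$ is monotone under inclusion.

Suppose at least half of $S'$ lies in $S_1$. Then some $\alpha$ occurs in at least $|S'|/(2m)$ terms. The Gaussian sum of those terms has norm $\sum|g_P|$, which gives the claim.

Otherwise, $S'\cap S_2$ contains a bipartite graph with at least $|S'|/4$ edges. Fix the spins on one side to $+1$ and optimize those on the other side, whose degrees we call $d_i$. The expected energy is
$$\sqrt{2/\pi}\sum_i\sqrt{d_i}\ge c|S'|/\sqrt n.\qquad∎$$

## 8 Discussion

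Up to logarithmic factors, the evolution time for learning a linear model is set by the subspace with the least phase-space volume per dimension. Locality, commutation relations and the direction of time matter only through the joint numerical range.

Some logarithmic gap between $V$ and $\epsilon T_*$ is unavoidable. For $A_a=Z_a$ and $\ell^\infty$ error, both bodies are cubes, and $V=1/4$ by Vaaler's theorem [22]. Here $\Lambda(tQ,L)$ is the $M$th power of the one-dimensional value, which is $1-e^{-\Theta(t)}$ for large $t$ [23]. Hence $\tau_{0.9}=\Theta(\log M)$. The best exponent in Theorem 2 therefore lies between $1$ and $9/2$.

Two further problems remain. One is to identify the models for which the optimal time can be reached with polynomial-size control circuits, or with the single-qubit pulses of [1]. The other is to find a comparable formula under a promise of sparsity, which our condition $\epsilon L\subseteq c_0\Omega$ does not cover.

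## Appendix A Technical lemmas for the upper bound

**Proof of Lemma 3.** Gaussian integration by parts gives $v=\mathbb E[\|g\|_K(gg^\top-I)]$, so $v$ is symmetric. Homogeneity of the norm gives $\operatorname{tr}v=\mathbb E\|g\|_K$.

For a unit vector $\theta$, we have $\theta^\top v\theta=\mathbb E[\langle\theta,g\rangle\,\partial_\theta\|g\|_K]$. Condition on the component of $g$ orthogonal to $\theta$. By convexity, $\partial_\theta\|g\|_K$ is then a nondecreasing function of the centered variable $\langle\theta,g\rangle$. So the expectation is nonnegative.

The gradient of a norm has dual norm one, so $h_K(\nabla\|g\|_K)=1$ almost everywhere. Apply (F2) to the norm $h_K$. Since $v^2\succeq v_r^2P_E$, Gaussian comparison gives
$$v_r\,\mathbb Eh_K(P_Eg)\le\mathbb Eh_K(vg)\le C\log m.$$
The restriction of $h_K$ to $E$ is the support function of $P_EK$. Now apply (F3). ∎

**Proof of Lemma 4.** *A symmetric part of the section.* Let $D$ be a section of $Q_0$ parallel to $E$ with volume $s_E(Q)$. The function $x\mapsto\operatorname{vol}_r(D\cap(x-D))$ is supported on $2D$ and has integral $\operatorname{vol}_r(D)^2$. So it is at least $2^{-r}\operatorname{vol}_r(D)$ at some point $x=2z$.

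The corresponding intersection is symmetric about $z$. We obtain a symmetric convex body $K$ in $E$ with
$$z+K\subseteq Q_0,\qquad\operatorname{vol}_r(K)\ge2^{-r}s_E(Q).$$

*A Gaussian in $K$.* Among linear maps $B$ of $E$ with $\mathbb E\|Bg\|_K\le1$, choose one of maximal determinant. By rotation invariance we may take $B\succ0$.

Let $v$ be the matrix of Lemma 3 for the body $B^{-1}K$. The ratio $\det B/(\mathbb E\|Bg\|_K)^r$ is stationary along $B(I+tX)$, which gives $\operatorname{tr}X=r\operatorname{tr}(vX)$ for every $X$. Hence $v=I/r$.

Lemma 3 now gives $\operatorname{vol}_r(B^{-1}K)^{1/r}\le C\log r$. By the arithmetic–geometric mean inequality,
$$\operatorname{tr}B\ge r(\det B)^{1/r}\ge\frac{c\,r\,s_E(Q)^{1/r}}{\log M}.$$
Extend $B$ by zero on $E^\perp$.

*The cost of this Gaussian.* Put $t=\|Bg\|_K$ and fix $s>0$. If $t\le s$, then $sz+Bg\in s(z+K)\subseteq sQ_0$. If $t>s$, write
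$$sz+Bg=(tz+Bg)+(t-s)(-z).$$
The first summand lies in $tQ_0$, and $-z\in MQ_0$ by (F6). In both cases,
$$\|sz+Bg\|_{Q_0}\le s+(M+1)(t-s)_+.$$

Take $s=1+\sqrt{\pi\ln(M+1)}$. By (F7), $\mathbb E(t-s)_+\le C/(M+1)$. Therefore $N(B)\le C\sqrt{\log M}$. Dividing $B$ by this bound proves the lemma. ∎

## Appendix B The spin-glass energy bound

**Proof of Lemma 8.** Let $m=|O|$ and $G=\sum_{P\in O}g_PP$. Write $\langle\cdot\rangle$ for expectation in the state $\rho\propto e^{\beta G}$, where $\beta>0$. Gaussian integration by parts and Duhamel's formula give
$$\mathbb E\langle G\rangle=\beta\sum_{P\in O}\mathbb E\Big[\int_0^1\operatorname{tr}(\rho^{1-s}P\rho^sP)\,ds-\langle P\rangle^2\Big].$$

Work in an eigenbasis of $G$, with eigenvalues $\lambda_i$ and Gibbs weights $p_i$. Using $e^x\ge1+x$, the integral equals
$$\int_0^1\sum_{i,j}p_i|P_{ij}|^2e^{s\beta(\lambda_j-\lambda_i)}ds\ \ge\ 1+\frac\beta2\langle PGP-G\rangle.$$
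Regularity gives $\sum_P(PGP-G)=-2\Delta G$.

Anticommuting strings satisfy $\langle P\rangle^2+\langle P'\rangle^2\le1$. Summing over the $m\Delta/2$ anticommuting pairs gives $\sum_P\langle P\rangle^2\le m/2$. Altogether,
$$\mathbb E\langle G\rangle\ge\frac{\beta m}2-\beta^2\Delta\,\mathbb E\langle G\rangle.$$
With $\beta=\Delta^{-1/2}$, we obtain $e(O)\ge\mathbb E\langle G\rangle\ge m/(4\sqrt\Delta)$. ∎
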